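# Exact Training of Mahalanobis Distance for Supervised Clustering When a Low-Rank Metric Exists

Claude

*Autonomous unpublished manuscript*

## Abstract

*Supervised clustering seeks a metric under which k-means reproduces the partitions of given training datasets. Since k-means is NP-hard, existing methods train a relaxation of it, and the known closed-form solution also requires clusters to be linked across datasets. We remove both restrictions, assuming that some Mahalanobis metric of rank at most $r$ makes every training partition the unique k-means optimum. For fixed $k$ and $r$, we find a metric with the same property, possibly of higher rank. On datasets of at most $n$ objects, the time is $n^{O(\log^2 n)}$ times a polynomial in the dimension, the number of datasets, and the bit precision of the data and of the unknown metric. The time is polynomial for two clusters and rank one. For a single dataset and fixed $k$, it is polynomial with no rank assumption. With many datasets, the problem becomes NP-hard, already for two clusters, if the rank assumption is dropped or if the output must respect the rank bound.*

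## 1. Introduction

The output of a clustering algorithm depends on how objects are compared, and a suitable metric is difficult to design by hand. In supervised clustering [4, 9, 14, 15], the user provides $m$ datasets together with their desired partitions. The learner then looks for one metric under which the clustering algorithm returns these partitions. We consider k-means with a Mahalanobis distance.

The main obstacle is that k-means is NP-hard even with two clusters [1]. Lajugie et al. [14] therefore train its spectral relaxation. Law et al. [15] minimize the empirical risk of that relaxation in closed form when $m=1$. They treat several datasets by assuming that their clusters can be *linked* into common categories, so that the datasets can be merged. Neither method guarantees that k-means itself returns the training partitions, even when a metric achieving this exists. Ashtiani and Ben-David [2] bound the sample complexity of learning a representation for unrelaxed k-means in a related protocol, and leave the computational question open.

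General tools do not close this gap. Exact inference [13] inside a cutting-plane method takes time exponential in the dimension $d$ or in the dataset size $n$. Approximation schemes [8] take time exponential in the inverse accuracy, while moving one object typically changes the cost by a fraction of order $1/n$. Convex relaxations are known to recover partitions under separation conditions [7], which an optimal partition need not satisfy. For Markov networks, Sontag et al. [20] avoid intractable inference by requiring a sufficiently rich input distribution.

In this paper we show that unrelaxed training on arbitrary unlinked datasets is possible in quasi-polynomial time, provided that $k$ is fixed and some metric of fixed rank $r$ fits the data exactly. The rank assumption says that the partitions are determined by a few unknown linear features. It is natural here: the closed form of [15] has rank at most $k$, and we show that rank $k-1$ always suffices for one dataset. Table 1 lists our results.

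| Datasets | Clusters | Fitting metric assumed to exist | Output | Complexity |
|---|---|---|---|---|
| any number | fixed $k$ | fixed rank $r$ | any rank | quasi-polynomial (Theorem 3.1) |
| any number | 2 | rank 1 | any rank | polynomial (Theorem 4.1) |
| one | fixed $k$ | any rank | rank $\le k-1$ | polynomial (Theorem 4.2) |
| any number | 2 | any rank | any rank | NP-hard (Theorem 5.1) |
| any number | 2 | rank 1 | rank 1 | NP-hard (Theorem 5.1) |

Table 1. Finding a metric that makes every training partition the unique k-means optimum. The dimension is unrestricted, and running times depend polynomially on the bit precision of the assumed metric.

The last two rows show the difficulty. Low-rank metrics allow efficient inference but are hard to search over, whereas general metrics form a convex set on which inference is hard. We search over general metrics using linear inequalities that only need to hold for the low-rank ones.

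## 2. Preliminaries

This section fixes notation and describes the linear programs that we use.

**Supervised clustering:** A labeled dataset $(X,C)$ consists of rational vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ and a partition of them into $k$ nonempty clusters, where $2\le k<n$. As in [14, 15], a partition is encoded by a matrix $C$, with $C_{ab}=1/s$ if $a$ and $b$ share a cluster of size $s$, and $C_{ab}=0$ otherwise. We write $\mathcal P$ for the set of these matrices. A matrix is *stochastic* if it is symmetric and nonnegative with unit row sums.

**The k-means cost:** For a symmetric matrix $M$ and a stochastic matrix $\hat C$, let

$$\mathrm{cost}_M(\hat C)=\frac12\sum_{a,b}\hat C_{ab}\,(\mathbf x_a-\mathbf x_b)^\top M(\mathbf x_a-\mathbf x_b). \tag{1}$$

This is linear in $M$ and in $\hat C$. If $\hat C\in\mathcal P$ and $M=LL^\top$ with $L\in\mathbb R^{d\times r}$, it is the usual k-means cost of the points $\mathbf p_a=L^\top\mathbf x_a\in\mathbb R^r$.

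**Labelings:** A *labeling* is a map $[n]\to[k]$, possibly with empty clusters. Its cost is that of the partition it induces. A *partial labeling* $\sigma$ labels some of the objects, and $\mathrm{OPT}_M(\sigma)$ is the least cost of a labeling that extends it.

A partition with fewer than $k$ clusters has at least two refinements in $\mathcal P$. Indeed, refine it to $k-1$ clusters. Since $n>k$, there is then a cluster of size at least three, or two clusters of size two. Refining never increases the cost when $M\succeq0$.

**Relaxations:** We use the Sherali–Adams hierarchy [18]. Let $z_{ac}$ indicate that object $a$ has label $c$, and let $1_\omega$ indicate agreement with a partial labeling $\omega$. A function of the labeling has degree at most $D$ if it is a linear combination of indicators $1_\omega$ with $|\omega|\le D$.

Fix positive integer sizes $s_1,\dots,s_k$ with sum $n$. A *level-$D$ pseudo-expectation consistent with $\sigma$* is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $D$ such that

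$$\begin{aligned}
&\tilde{\mathbb E}[1]=1,\qquad \tilde{\mathbb E}[1_\omega]\ge0\quad(|\omega|\le D),\\
&\tilde{\mathbb E}\Big[1_\omega\Big(\sum_a z_{ac}-s_c\Big)\Big]=0\quad(|\omega|<D,\ c\in[k]),\\
&\tilde{\mathbb E}[z_{a\sigma(a)}]=1\quad(a\text{ labeled by }\sigma).
\end{aligned}\tag{2}$$

For $D\ge2$, it defines a stochastic matrix $\hat C_{ab}=\sum_c\tilde{\mathbb E}[z_{ac}z_{bc}]/s_c$. Let $\mathcal Q_D(\sigma)$ be the set of these matrices over all choices of sizes, and put

$$\mathrm{LB}_M(\sigma)=\min_{\hat C\in\mathcal Q_D(\sigma)}\mathrm{cost}_M(\hat C), \tag{3}$$

with value $+\infty$ if the set is empty. It is computed by at most $n^k$ linear programs of size $n^{O(D)}$.

The set $\mathcal Q_D(\sigma)$ contains the partition matrix of every extension of $\sigma$ with no empty cluster, and it shrinks when $\sigma$ is extended. If $\sigma$ labels all objects, the set is empty or consists of the partition matrix of $\sigma$.

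## 3. Proposed Model and Algorithm

We first state the main theorem, then the two facts on which it rests, and then the algorithm.

### 3.1. An unrelaxed formulation

We are given labeled datasets $(X_i,C_i)_{i=1}^m$, each with at most $n$ objects. No correspondence between their clusters is assumed. A matrix $M\succeq0$ *fits* them if, on every dataset,

$$\mathrm{cost}_M(\hat C)>\mathrm{cost}_M(C_i)\qquad\text{for all }\hat C\in\mathcal P\setminus\{C_i\}. \tag{4}$$

Equivalently, the worst-case empirical risk of [15] is zero when its relaxed prediction rule is replaced by exact k-means.

To measure precision, rescale the data by a common factor so that every dataset has Euclidean diameter at most one. A fitting matrix $M^*$, normalized to unit trace, has *gap* $\delta\in(0,1]$ if all inequalities (4) hold with slack at least $\delta$. Every fitting matrix has a positive gap. If it is rational, $\log(1/\delta)$ can be taken polynomial in the encoding length of $M^*$ and the data.

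**Theorem 3.1.** *Suppose that some $M^*\succeq0$ of rank at most $r$ fits the datasets with gap $\delta$. Given the datasets and $r$, a deterministic algorithm returns a positive definite fitting matrix in time*

$$n^{O(k^3r\log^2n)}\cdot\mathrm{poly}\big(\text{input length},\log(1/\delta)\big).$$

*Any matrix it returns fits the datasets, whether or not the assumption holds.*

### 3.2. Two properties of low-rank metrics

The first property is that the bound (3) converges very quickly under a low-rank metric.

**Theorem 3.2.** *Let $0<\varepsilon<1$ and*

$$D\ge k+2+\big\lceil 38\,k^3r\,(3+\ln(2/\varepsilon))\ln(2/\varepsilon)\big\rceil .$$

*For every dataset, every $M\succeq0$ of rank at most $r$ and every partial labeling $\sigma$, we have $\mathrm{LB}_M(\sigma)\ge(1-\varepsilon)\,\mathrm{OPT}_M(\sigma)$.*

The proof conditions the pseudo-expectation in order to reduce a variance, following Barak et al. [5] and Guruswami and Sinop [12]. See also [3] for the use of this hierarchy in metric clustering. The guarantees in [5, 12] use a number of levels polynomial in $1/\varepsilon$, which is too many at the accuracy $\varepsilon\approx n^{-3}$ that we need. We show that whenever the relaxed cost is below the true optimum, one conditioning removes a large *fraction* of the variance of the centroids.

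The second property is that few labelings are close to optimal. It is a quantitative form of the separation enjoyed by partitions that no single-object move improves [20]. Put

$$\tau=\frac1{8n^3},\qquad N=(n+1)^{(r+1)k^2}. \tag{5}$$

**Lemma 3.3.** *Let $n$ points in $\mathbb R^r$ have optimal k-means cost $F>0$. A labeling of cost at most $(1+\tau)F$ has no empty cluster, and places each point strictly closer to its own centroid than to any other. There are at most $N$ such labelings.*

Both proofs are in the appendix.

### 3.3. The training algorithm

**Checking one dataset:** Take $\varepsilon=\tau/8$ and the least $D$ allowed by Theorem 3.2, so that $D=O(k^3r\log^2n)$. In this paragraph and the next lemma, $n$ is the size of the dataset being checked.

Given $(X,C)$ and a candidate $M$ of any rank, start with a list $\Lambda_0$ that contains only the empty partial labeling.

1. For $j=1,\dots,n$, extend every member of $\Lambda_{j-1}$ by each possible label of object $j$. Keep in $\Lambda_j$ the extensions $\sigma$ with $\mathrm{LB}_M(\sigma)\le\mathrm{cost}_M(C)$.
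2. As soon as some $\Lambda_j$ has at least $2N$ members, choose $2N$ of them and return the average $\hat C$ of their minimizers in (3).
3. Otherwise, if a member of $\Lambda_n$ induces a partition $\hat C\ne C$, return it. If none does, accept.

Step 2 uses an overflowing list as evidence against $M$: a fitting low-rank metric cannot have so many competitive branches. This is what turns the approximation of Theorem 3.2 into an exact algorithm.

**Lemma 3.4.** *If the check accepts, then $M$ fits $(X,C)$. Otherwise it returns a stochastic matrix $\hat C$ such that*

$$\mathrm{cost}_M(\hat C)\le\mathrm{cost}_M(C),\qquad \mathrm{cost}_{M^*}(\hat C)\ge\mathrm{cost}_{M^*}(C)+\delta/4 \tag{6}$$

*for every $M^*$ of rank at most $r$ that fits $(X,C)$ with gap $\delta$.*

*Proof.* If a partition in $\mathcal P$ costs at most $\mathrm{cost}_M(C)$, every prefix of a labeling of it survives Step 1. This proves the first claim. The first inequality in (6) holds by construction, and the second is immediate for Step 3.

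For Step 2, put $F=\mathrm{cost}_{M^*}(C)$ and $g=\max\{\tau F,\delta\}$. At most $N$ labelings have $M^*$-cost below $F+g$. If $g>\delta$, this follows from Lemma 3.3. If $g=\delta$, all such labelings induce $C$, by the definition of the gap and the remark on refinements in Section 2, so there are $k!\le N$ of them.

The $2N$ chosen prefixes have disjoint sets of extensions. Hence at least $N$ of them satisfy $\mathrm{OPT}_{M^*}(\sigma)\ge F+g$, and all satisfy $\mathrm{OPT}_{M^*}(\sigma)\ge F$. The sets $\mathcal Q_D(\sigma)$ do not depend on the metric, so we may apply Theorem 3.2 with $M^*$ to each averaged matrix:

$$\mathrm{cost}_{M^*}(\hat C)\ge(1-\varepsilon)(F+g/2)\ge F+g/4 .$$

The last step uses $\varepsilon F\le g/8$ and $\varepsilon\le1/4$. □

**Searching for the metric:** We use the check in the "round-or-cut" manner of Carr et al. [6], with the central-cut ellipsoid method [11, Section 3.2]. In dimension $q$, this method maintains an ellipsoid containing all points of an initial ball of radius $R$ that satisfy the cuts made so far. After $O(q^2\log(qR/\rho))$ cuts, its volume is less than that of a ball of radius $\rho$. It uses polynomially many bits, with a working precision determined by $q$, $R$ and $\rho$.

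*Proof of Theorem 3.1.* Start from the Frobenius ball of radius 2 in the space of symmetric matrices. Let $M$ be the current center.

- If $M$ is not positive definite, find a rational $\mathbf v\ne0$ with $\mathbf v^\top M\mathbf v\le0$, and cut using the constraint $\mathbf v^\top M'\mathbf v>0$.
- Otherwise, check the datasets in order. If a check on $(X_i,C_i)$ returns $\hat C$, cut using $\mathrm{cost}_{M'}(\hat C)>\mathrm{cost}_{M'}(C_i)$.
- If all checks accept, return $M$. It fits by Lemma 3.4.

By (1) and the scaling of the data, $|\mathrm{cost}_E(\hat C)|\le n\|E\|_F/2$ for symmetric $E$ and stochastic $\hat C$. By (6), every cut therefore preserves the set

$$\{M^*+E:\ E\succ0,\ \|E\|_F<\delta/(4n)\}.$$

This set lies in the initial ball and contains the open ball of radius $\rho=\delta/(8nd)$ around $M^*+\rho I$. The algorithm thus returns within

$$T=O\big(d^4\log(nd/\delta)\big) \tag{7}$$

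cuts. Each check evaluates (3) at most $2knN$ times, which gives the stated running time. If $\delta$ is unknown, try $2^{-1},2^{-2},2^{-4},\dots$ in turn. □

**Differences with [15]:** First, our guarantee concerns the partitions produced by exact k-means, while theirs concerns a spectral projector. Second, we do not merge datasets, which can destroy a perfect fit. For example, the Euclidean metric fits both $\{0,1\mid10,11\}$ and $\{100,101\mid110,111\}$ on the line, but no metric fits their union under either linking. On the other hand, the method of [15] is far faster, and remains optimal for its relaxed risk when no perfect fit exists.

### 3.4. Clustering a test dataset

The learned matrix may have full rank, so test data cannot be handled by a low-dimensional k-means solver. We use beam search instead. Label the objects in order, and at each step keep the $2N$ partial labelings with the smallest $\mathrm{LB}_M$. Return the best complete labeling. This takes time $n^{O(k^3r\log^2n)}$ times a polynomial in the encoding length.

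**Theorem 3.5.** *Let labeled datasets be drawn independently from a distribution. Suppose that they almost surely have at most $n$ objects and diameter at most one, and are fitted with a known gap $\delta$ by a common $M^*$ of rank at most $r$. Train on $m>T$ of them, with $T$ as in (7). With probability at least $1-\zeta$, the learned $M$ has the following property. On a fresh dataset, except with probability at most*

$$\alpha=\frac{T\ln(m+1)+\ln(1/\zeta)}{m-T},$$

*beam search returns exactly the desired partition, and this partition is the unique k-means optimum under $M$.*

*Proof.* Suppose that the check accepts a fresh $(X,C)$. Since $\mathrm{LB}_M$ cannot decrease under extension, $\Lambda_j$ consists of all prefixes of length $j$ with value at most $\mathrm{cost}_M(C)$. There are fewer than $2N$ of them, so by induction the beam contains $\Lambda_j$. Beam search therefore returns $C$.

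It remains to bound the rejection probability, which we do by sample compression [10]. The output is determined by the sequence of at most $T$ datasets that produced cuts, since the run can be replayed from them. There are at most $(m+1)^T$ possible index sequences. For each, the replayed matrix is independent of the other datasets, of which there are at least $m-T$. If its rejection probability exceeds $\alpha$, they all accept it with probability at most $e^{-\alpha(m-T)}$. A union bound completes the proof. □

## 4. Two Special Cases with Polynomial Complexity

Law et al. [15] study two settings in particular: rank-one metrics for foreground/background segmentation, and a single merged dataset. Both allow exact training in polynomial time.

### 4.1. Two classes and rank one

**Theorem 4.1.** *If $k=2$ and $r=1$, then $\mathrm{LB}_M(\sigma)\ge\mathrm{OPT}_M(\sigma)$ already at level $D=2$ for every $M\succeq0$ of rank at most one. In this case, Theorems 3.1 and 3.5 hold with training and test time polynomial in the input length and $\log(1/\delta)$.*

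*Proof.* The $p_a$ are scalars. Fix a level-2 pseudo-expectation, and put $z_a=z_{a1}$ and $u=\sum_ap_az_a$. Under $\tilde{\mathbb E}$, the variables labeled by $\sigma$ are constants, and the free ones sum to an integer $s'$. Let $u_-$ and $u_+$ be the extreme values of $u$ over extensions of $\sigma$ with the given sizes.

Let $J$ consist of the $s'$ free objects with largest $p_a$, and let $t$ weakly separate their values from those of the other free objects. Modulo the size constraint,

$$u_+-u=\sum_{a\in J}(p_a-t)(1-z_a)+\sum_{a\text{ free},\,a\notin J}(t-p_a)z_a .$$

All coefficients are nonnegative, and $u-u_-$ has a similar expression. Hence $u_-\le\tilde{\mathbb E}u\le u_+$ and $\tilde{\mathbb E}[(u_+-u)(u-u_-)]\ge0$.

The relaxed cost is $\tilde{\mathbb E}f(u)$, where

$$f(u)=\sum_ap_a^2-\frac{u^2}{s_1}-\frac{(\sum_ap_a-u)^2}{s_2}.$$

Write $f(u)=\ell(u)+(1/s_1+1/s_2)(u_+-u)(u-u_-)$ with $\ell$ affine. Then

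$$\tilde{\mathbb E}f(u)\ge\ell(\tilde{\mathbb E}u)\ge\min\{f(u_-),f(u_+)\}\ge\mathrm{OPT}_M(\sigma).$$

We can thus run Section 3 with $D=2$ and $N=(n+1)^8$. □

### 4.2. A single dataset

**Theorem 4.2.** *Let $m=1$, and suppose that some $M^*\succeq0$ of any rank fits the dataset with gap $\delta$. A fitting matrix of rank at most $k-1$ can be found in time $n^{O(k^3)}\,\mathrm{poly}(\text{input length},\log(1/\delta))$.*

*Proof.* We project onto the span of the centroid differences, as in classical discriminant analysis. Let the columns of $U\in\mathbb R^{d\times(k-1)}$ be the differences between the first $k-1$ centroids of $C$ and the last one. For $M=LL^\top$, define

$$M^\flat=MU(U^\top MU)^\dagger U^\top M=L\Pi L^\top,$$

where $\Pi$ projects onto the column space of $L^\top U$. Then $E=M-M^\flat\succeq0$ and $EU=0$. All centroids of $C$ coincide under $E$, so $\mathrm{cost}_E(C)$ is the total scatter, which bounds the cost of every partition. Thus, for all $\hat C\in\mathcal P$,

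$$\mathrm{cost}_M(\hat C)-\mathrm{cost}_M(C)\le\mathrm{cost}_{M^\flat}(\hat C)-\mathrm{cost}_{M^\flat}(C). \tag{8}$$

Run the ellipsoid method with the following check. If $M^\flat$ fits, output $M^\flat$. Otherwise return a partition $\hat C\ne C$ that is optimal for $M^\flat$. It satisfies (6), by (8) and the gap of $M^*$.

To implement the check, note that $M^\flat$ defines a Euclidean metric on the rational points $U^\top M\mathbf x_a\in\mathbb R^{k-1}$. If at most $k$ of them are distinct, the optimal partitions are the refinements in $\mathcal P$ of the grouping by equal points, and the check is immediate. Otherwise Lemma 3.3 shows that every optimal partition is determined by $\binom k2$ halfspaces. The subsets cut out by halfspaces in $\mathbb R^{k-1}$ can be listed with $n^{O(k)}$ linear programs, by adding one point at a time. This leaves $n^{O(k^3)}$ candidates to compare. □

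## 5. Hardness Results

Theorem 3.1 assumes a low-rank metric but may return one of high rank. Neither feature can be removed unless NP has quasi-polynomial-time algorithms.

**Theorem 5.1.** *For $k=2$ and unrestricted $m$, the following tasks are NP-hard under polynomial-time Turing reductions, even when the promised metric has an inverse-polynomial gap:*

*(a) finding a fitting matrix, given that a positive definite one exists;*

*(b) finding a fitting matrix of rank one, given that one exists.*

The proof is in Appendix A.3. By Theorem 4.1, the instances in (b) can nevertheless be fitted in polynomial time by a matrix of higher rank.

## 6. Discussion

We have shown that a metric can be trained for k-means itself, from any number of unlinked datasets, when a low-rank metric fits them. Two facts make this possible. A linear program whose constraints do not depend on the metric is very accurate for all low-rank metrics at once. Such metrics also have few near-optimal partitions, so the remaining error is resolved either by enumeration or by a new cut.

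These are complexity results. The exponent in Theorem 3.1 is large, and we make no claim of practical speed. We have not obtained polynomial time for all fixed $k$ and $r$, and our guarantees do not cover annotations that no metric fits exactly. Both questions remain open.

# A. Appendix

## A.1. Proof of Theorem 3.2

We work with points $\mathbf p_a\in\mathbb R^r$, fix $\sigma$ and the sizes $s_c$, and write $F=\mathrm{OPT}_M(\sigma)$.

A *fractional assignment* is a nonnegative $n\times k$ matrix $y$ with unit row sums that agrees with $\sigma$. It satisfies

$$S(y):=\min_{\mathbf h_1,\dots,\mathbf h_k}\sum_{a,c}y_{ac}\|\mathbf p_a-\mathbf h_c\|^2\ge F, \tag{9}$$

because each object can be sent to the nearest center in the support of its row.

For a pseudo-expectation, put $y_{ac}=\tilde{\mathbb E}z_{ac}$ and $\boldsymbol\mu_c=\sum_ay_{ac}\mathbf p_a/s_c$. Let $W\ge0$ be its relaxed cost, and define

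$$S=S(y)=\sum_a\|\mathbf p_a\|^2-\sum_cs_c\|\boldsymbol\mu_c\|^2,\qquad V=S-W. \tag{10}$$

The quantity $V$ plays the role of the variance of the centroids.

### A.1.1 Conditioning

If $y_{ac}>0$, then $f\mapsto\tilde{\mathbb E}[fz_{ac}]/y_{ac}$ is a pseudo-expectation one level lower, with the same sizes and consistent with $\sigma$. Denote its centroids by $\boldsymbol\mu^{ac}_1,\dots,\boldsymbol\mu^{ac}_k$, and let

$$\mathbf u_{ac}=\big(\sqrt{s_j}\,(\boldsymbol\mu_j^{ac}-\boldsymbol\mu_j)\big)_{j=1}^k\in\mathbb R^{kr}.$$

Set $\mathbf u_{ac}=0$ if $y_{ac}=0$. We use two kinds of random conditioning:

- An *object split* fixes $a$ and draws $c$ with probability $y_{ac}$.
- A *cluster split* fixes $c$ and draws $a$ with probability $y_{ac}/s_c$.

By (2), the conditioned functionals average to $\tilde{\mathbb E}$ in both cases. Hence $\mathbf u_{ac}$ has mean zero, and by (10) the mean of the new $S$ is $S$ minus the mean of $\|\mathbf u_{ac}\|^2$. At level at least three, the mean of the new $W$ is $W$. The largest decrease of $S$ offered by a split is

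$$\theta=\max\Big\{\max_a\sum_cy_{ac}\|\mathbf u_{ac}\|^2,\ \max_c\frac1{s_c}\sum_ay_{ac}\|\mathbf u_{ac}\|^2\Big\}. \tag{11}$$

**Lemma A.1.** *If $W<F$, then $\displaystyle\theta\ge\frac{V}{38\,k^3r\,(3+\ln(S/V))}$.*

*Proof.* We have $0<V\le S$ and $S-F\le V$. For each $a$, choose a label $c(a)$ with $y_{a\,c(a)}\ge1/k$. Let $\mathbf v_{ac}\in\mathbb R^{kr}$ have $c$-th block $(\mathbf p_a-\boldsymbol\mu_c)/\sqrt{s_c}$ and all other blocks zero. Define

$$\mathbf w_{ac}=\mathbf v_{ac}-\mathbf v_{a\,c(a)},\quad e_{ac}=\|\mathbf p_a-\boldsymbol\mu_c\|^2,\quad e_a=e_{a\,c(a)},\quad b_{ac}=|e_{ac}-e_a|.$$

Sums without indices run over $I=\{(a,c):y_{ac}>0,\ \mathbf w_{ac}\ne0\}$. Note that $c\ne c(a)$ on $I$.

*Step 1: a formula for $V$.* Expanding (1) gives $W=\sum_a\|\mathbf p_a\|^2-\sum_{a,c}y_{ac}\langle\mathbf p_a,\boldsymbol\mu_c^{ac}\rangle$. Therefore

$$V=\sum_{a,c}y_{ac}\langle\mathbf p_a,\boldsymbol\mu^{ac}_c-\boldsymbol\mu_c\rangle=\sum_{a,c}y_{ac}\langle\mathbf v_{ac},\mathbf u_{ac}\rangle=\sum y_{ac}\langle\mathbf w_{ac},\mathbf u_{ac}\rangle. \tag{12}$$

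The second equality uses $\sum_ay_{ac}\mathbf u_{ac}=0$, and the third uses $\sum_cy_{ac}\mathbf u_{ac}=0$.

*Step 2: the assignment is nearly greedy.* Let $e_a^-$ be the least $e_{ac}$ with $y_{ac}>0$. Then $\sum_ae_a^-\ge F$, and $b_{ac}\le(e_{ac}-e_a^-)+(e_a-e_a^-)$ on $I$. Since $ky_{a\,c(a)}\ge1$,

$$\sum y_{ac}b_{ac}\le k\sum_{a,c}y_{ac}(e_{ac}-e_a^-)\le k(S-F)\le kV. \tag{13}$$

*Step 3: cheap moves have small total length.* Call nonnegative weights $t$ on $I$ *admissible* if $\sum_ct_{ac}\le1$ for every $a$ and $\sum_at_{ac}\le s_c$ for every $c$. With $A=4\pi k^2r$, we claim that admissible weights satisfy

$$\Big(\sum t_{ac}\|\mathbf w_{ac}\|\Big)^2\le A\Big(kV+\sum t_{ac}b_{ac}\Big). \tag{14}$$

For each $(a,c)\in I$, move mass $t_{ac}/k$ in row $a$ of $y$ from $c(a)$ to $c$. This gives a fractional assignment $y'$ with column sums $s'_c\le2s_c$. At the old centers, the cost rises by at most $\frac1k\sum t_{ac}b_{ac}$.

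Recentering cluster $c$ then saves $\|\sum_ay'_{ac}(\mathbf p_a-\boldsymbol\mu_c)\|^2/s'_c$, read as zero if $s'_c=0$. The vector inside this norm is $\sqrt{s_c}$ times the $c$-th block of $\frac1k\sum t_{ac}\mathbf w_{ac}$. By (9),

$$F\le S+\frac1k\sum t_{ac}b_{ac}-\frac1{2k^2}\Big\|\sum t_{ac}\mathbf w_{ac}\Big\|^2 .$$

Thus $\|\sum t_{ac}\mathbf w_{ac}\|^2\le2k(kV+\sum t_{ac}b_{ac})$. For $\mathbf g\in\mathbb R^{kr}$, apply this to the restriction of $t$ to the pairs with $\langle\mathbf g,\mathbf w_{ac}\rangle>0$. We get

$$\sum t_{ac}\langle\mathbf g,\mathbf w_{ac}\rangle_+\le\|\mathbf g\|\Big(2k\Big(kV+\sum t_{ac}b_{ac}\Big)\Big)^{1/2}.$$

For a standard Gaussian $\mathbf g$, we have $\mathbb E\langle\mathbf g,\mathbf w\rangle_+=\|\mathbf w\|/\sqrt{2\pi}$ and $\mathbb E\|\mathbf g\|\le\sqrt{kr}$. Taking expectations proves (14).

*Step 4: scales.* Put

$$\lambda_0=\sqrt{kV/A},\qquad\lambda_1=\sqrt{kS/A},\qquad\lambda_{ac}=\max\{\lambda_0,\ b_{ac}/\|\mathbf w_{ac}\|\}.$$

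The weights $y_{ac}$ are admissible, so (13) and (14) give $\sum y_{ac}\|\mathbf w_{ac}\|\le\sqrt{2AkV}$. Hence

$$\sum y_{ac}\|\mathbf w_{ac}\|\lambda_{ac}\le kV+\lambda_0\sqrt{2AkV}\le3kV. \tag{15}$$

We next show that every admissible $t$ satisfies

$$\sum t_{ac}\|\mathbf w_{ac}\|/\lambda_{ac}\le A\,(3+\ln(S/V)). \tag{16}$$

For $\lambda\ge\lambda_0$, let $G(\lambda)$ be the sum of $t_{ac}\|\mathbf w_{ac}\|$ over pairs with $\lambda_{ac}\le\lambda$. Applying (14) to these pairs gives $G(\lambda)^2\le(A\lambda)^2+A\lambda G(\lambda)$, so $G(\lambda)\le2A\lambda$. The pairs with $\lambda_{ac}\le\lambda_1$ therefore contribute

$$\frac{G(\lambda_1)}{\lambda_1}+\int_{\lambda_0}^{\lambda_1}\frac{G(\lambda)}{\lambda^2}\,d\lambda\le2A+A\ln(S/V)$$

to the left side of (16).

For the remaining pairs, put $\beta_{ac}=\big(e_a(1/s_c+1/s_{c(a)})\big)^{1/2}$. Then

$$\|\mathbf w_{ac}\|^2=\frac{e_{ac}}{s_c}+\frac{e_a}{s_{c(a)}}\le\frac{\lambda_{ac}\|\mathbf w_{ac}\|}{s_c}+\beta_{ac}^2,$$

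so $\|\mathbf w_{ac}\|/\lambda_{ac}\le1/s_c+\beta_{ac}/\lambda_1$. Admissibility gives $\sum t_{ac}/s_c\le k$. The bound $y_{a\,c(a)}\ge1/k$ gives $\sum_ae_a\le kS$ and $\sum_a1/s_{c(a)}\le k^2$. By Cauchy–Schwarz, these pairs contribute at most

$$k+\frac{\sqrt{kS}\sqrt{k+k^2}}{\lambda_1}\le k+k\sqrt{2A}\le A.$$

This proves (16).

*Step 5: conclusion.* By (12), $\theta>0$. By (11), the weights $t_{ac}=y_{ac}\|\mathbf u_{ac}\|^2/\theta$ are admissible. Combining (12), Cauchy–Schwarz, (15) and (16),

$$V^2\le\theta\Big(\sum\sqrt{y_{ac}t_{ac}}\,\|\mathbf w_{ac}\|\Big)^2\le\theta\cdot3kV\cdot A\,(3+\ln(S/V)).$$

The lemma follows because $3kA=12\pi k^3r\le38k^3r$. □

### A.1.2 Iteration

*Proof of Theorem 3.2.* Suppose that a level-$D$ pseudo-expectation has relaxed cost $W_0<(1-\varepsilon)F$. Then $F>0$. Put $\eta=\varepsilon/2$ and $F'=(1-\eta)F$. By (9), every pseudo-expectation consistent with $\sigma$ satisfies $S-F'\ge\eta S>0$. Call it *violating* if $W<F'$, and in that case define

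$$R=\frac{S-W}{F'-W}=1+\frac{S-F'}{F'-W}>1. \tag{17}$$

We use the following selection rule. If a random pseudo-expectation has means $\bar S$ and $\bar W<F'$, then some outcome is violating and has

$$R\le\frac{\bar S-\bar W}{F'-\bar W}. \tag{18}$$

To see this, put $\kappa=(\bar S-F')/(F'-\bar W)>0$. By averaging, some outcome has $S-F'\le\kappa(F'-W)$. The left side is positive, so this outcome is violating and has $R\le1+\kappa$.

First perform cluster splits for $c=1,\dots,k$ in turn, obtaining objects $a_1,\dots,a_k$. As in the sampling argument of [13], use $\mathbf p_{a_c}$ as the center of cluster $c$ in (9). The tuple has probability $\tilde{\mathbb E}\prod_c(z_{a_cc}/s_c)$. For each $c$, summing out the other indices with (2) gives

$$\bar S\le\sum_c\frac1{s_c}\sum_{a,b}\tilde{\mathbb E}[z_{ac}z_{bc}]\,\|\mathbf p_a-\mathbf p_b\|^2=2W_0 .$$

Since $\bar W=W_0$, the rule (18) yields a violating outcome with $R\le W_0/(F'-W_0)<1/\eta$.

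Every violating pseudo-expectation has $V\ge S-F'\ge\eta S$. By Lemma A.1, its best split has $\theta\ge\gamma V$, where

$$1/\gamma=38k^3r\,(3+\ln(1/\eta)).$$

By (18), some outcome of that split is violating and has ratio at most $(V-\theta)/(F'-W)\le(1-\gamma)R$. After $\lceil\gamma^{-1}\ln(1/\eta)\rceil$ such splits we reach $R<1$, contradicting (17). The choice of $D$ ensures that every split takes place at level at least three. □

## A.2. Proof of Lemma 3.3

*Proof.* Let a labeling have cost $W\le(1+\tau)F$. Since $(1-\tau)W<F$, no change of labels or centers can save $\tau W$ or more.

Some point $\mathbf p$ has squared distance at least $W/n$ from its centroid. An unused center could be placed at $\mathbf p$, so there is no empty cluster.

Let two centroids be at distance $\Delta$. One of the two clusters does not contain $\mathbf p$. Reassign all its points to the other centroid, at an extra cost of at most $n\Delta^2$, and place the freed center at $\mathbf p$. Hence $W/n-n\Delta^2<\tau W$, which gives $\Delta^2\ge W/(2n^2)$.

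Now suppose that a point of cluster $c$ is at distance $\rho$ from its centroid and at distance $\rho'\le\rho$ from the centroid of another cluster $c'$. Then $\rho^2\ge W/(8n^2)>0$, so $s_c\ge2$. Moving the point to $c'$ and recentering saves

$$\frac{s_c}{s_c-1}\rho^2-\frac{s_{c'}}{s_{c'}+1}\rho'^2\ge\frac{\rho^2}n\ge\tau W,$$

a contradiction.

The labeling is therefore determined by the sets of points strictly closer to centroid $c$ than to centroid $c'$, for $c<c'$. Open halfspaces in $\mathbb R^r$ have VC dimension $r+1$, so they cut out at most $(n+1)^{r+1}$ subsets of the points [19]. This gives the bound $N$. □

## A.3. Proof of Theorem 5.1

We use the NP-completeness of 1-in-3 SAT and of not-all-equal 3-SAT, both without negations [16]. Write $\|\mathbf u\|_M^2=\mathbf u^\top M\mathbf u$. The three-object dataset $\{0,\mathbf u\mid\mathbf v\}$ is fitted by $M$ exactly when

$$\|\mathbf u\|_M<\|\mathbf v\|_M\quad\text{and}\quad\|\mathbf u\|_M<\|\mathbf u-\mathbf v\|_M. \tag{19}$$

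*Proof of (a).* Given two formulas of which exactly one is satisfiable, we use a fitting matrix to identify that one. This suffices by Selman's self-reduction argument [17]. Starting from any Boolean formula, fix its variables one at a time, convert the two restrictions into 1-in-3 instances, and keep the selected restriction. If both are satisfiable, any answer is harmless, and a solver that exceeds its time bound is stopped. A satisfiable formula thus ends at a satisfying assignment.

*One formula.* Take a 1-in-3 instance in which every variable occurs. Create one object per variable and two more, $\mathsf T$ and $\mathsf F$, for a total of $\nu$. Let $B$ have one row per clause, with entries $1$ on its three variables, $-1$ on $\mathsf T$ and $-2$ on $\mathsf F$. Then $B\mathbf 1=0$.

The instance is satisfiable exactly when $B\mathbf 1_J=0$ for some nonempty proper set $J$ of objects. Indeed, by complementing we may assume $\mathsf F\notin J$. Nonemptiness then forces $\mathsf T\in J$, and the equations become the clauses.

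Let $H$ be one plus the sum of the absolute values of the entries of $B^\top B$. The integer matrix $HI-B^\top B$ is diagonally dominant. It is therefore a sum of polynomially many matrices $\mathbf v\mathbf v^\top$, with each $\mathbf v\in\{0,\pm1\}^\nu$ having at most two nonzero entries. This writes it as the Gram matrix of explicit integer points, which we translate to have mean zero. The between-cluster scatter of a split $(J,J^c)$ with $|J|=s$ is

$$\beta(J)=H-\frac{\nu\,\|B\mathbf 1_J\|^2}{s(\nu-s)} .$$

Its maximum is $H$ if the instance is satisfiable, and at most $H-4/\nu$ otherwise.

Add the object $\lambda\mathbf f$, where $\mathbf f$ is a new coordinate vector, and let the desired partition isolate it. Consider the diagonal metric with weight $t$ on $\mathbf f$ and weight one elsewhere. The centroid of $J$ has squared norm $\beta(J)(\nu-s)/(s\nu)$. The competitor that joins the new object to $J$ therefore exceeds the desired cost by

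$$\frac s{s+1}\Big(t\lambda^2+\frac{\nu-s}{s\nu}\beta(J)\Big)-\beta(J)=\frac s{s+1}\Big(t\lambda^2-\frac{\nu+1}\nu\beta(J)\Big). \tag{20}$$

These are all the competitors. The metric thus fits exactly when $t>\vartheta:=\frac{\nu+1}{\nu\lambda^2}\max_J\beta(J)$.

*Two formulas.* Build this dataset for each formula $j=1,2$, using common coordinates $\mathbf e_1,\dots,\mathbf e_q$ and separate new coordinates $\mathbf f_1,\mathbf f_2$. Let $\kappa=\min_j1/(\nu_jH_j)<1/100$. Choose rational $\lambda_j\ge1$ with

$$\frac{(\nu_j+1)H_j}{\nu_j\lambda_j^2}\in[1+\kappa/3,\ 1+2\kappa/3].$$

Then $\vartheta_j$ lies in this interval if formula $j$ is satisfiable, and $\vartheta_j\le(1+2\kappa/3)(1-4\kappa)\le1-2\kappa$ otherwise.

For a small rational $\xi>0$, add the datasets $\{0,\mathbf u\mid(1+\xi)\mathbf v\}$ and $\{0,\mathbf v\mid(1+\xi)\mathbf u\}$ for each of the following pairs $(\mathbf u,\mathbf v)$:

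- $(\mathbf e_1,\mathbf e_a)$ for $a\ge2$;
- $(\mathbf g+\mathbf g',\mathbf g-\mathbf g')$ for all distinct coordinate vectors $\mathbf g,\mathbf g'$;
- $(\mathbf f_1+\mathbf f_2,\mathbf e_1+\mathbf e_2)$.

Suppose that only formula $j$ is satisfiable. Take the diagonal metric with weight $1+\kappa$ on $\mathbf f_j$, weight $1-\kappa$ on the other new coordinate, and weight one elsewhere. The vectors of each listed pair have equal norms, at least one, and inner product at most $2\kappa$ in absolute value. By (19) and (20), this metric fits all datasets with slack at least $\min\{\xi,\kappa/6\}$.

Conversely, let $M$ be any fitting matrix. By (19), the two norms in each pair are positive and within a factor $1+\xi$ of each other. Normalize $\|\mathbf e_1\|_M=1$ and put $t_i=\|\mathbf f_i\|_M^2$. The three kinds of pairs give, in order,

$$\|\mathbf e_a\|_M^2=1+O(\xi),\quad|\mathbf g^\top M\mathbf g'|=O(\xi)\big(\|\mathbf g\|_M^2+\|\mathbf g'\|_M^2\big),\quad t_1+t_2=2+O(\xi),$$

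with absolute constants. So $M$ is entrywise within $O(\xi)$ of the diagonal metric with weights $t_1,t_2,1,\dots,1$.

All coordinates and dataset sizes are polynomially bounded. An inverse-polynomial $\xi$ therefore ensures that $t_1+t_2\le2+\kappa/4$, and that passing to this diagonal metric changes each cost difference by at most $\kappa/24$. By (20), $t_j>\vartheta_j-\kappa/12\ge1+\kappa/4$, and so the other weight is below one. The larger weight identifies the satisfiable formula. The gap of the promised metric remains inverse-polynomial after the normalizations of Section 3.1. □

*Proof of (b).* By (19), $M=\mathbf w\mathbf w^\top$ fits both datasets $\{0,\mathbf u\mid\pm2\mathbf v\}$ exactly when $|\mathbf w^\top\mathbf u|<|\mathbf w^\top\mathbf v|$. Given a not-all-equal instance, use one coordinate per variable and an extra coordinate $0$. Impose

$$\tfrac9{10}|w_0|<|w_a|\ \text{ for each variable},\qquad|w_a+w_b+w_c|<2|w_0|\ \text{ for each clause}.$$

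A satisfying assignment gives a solution with entries $\pm1$, whose gap is inverse-polynomial. Conversely, in any solution the three entries of a clause cannot have the same sign, since their sum would exceed $2.7|w_0|$ in absolute value. The signs in a nonzero column of $M$ therefore give a satisfying assignment. □
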